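# EARLY DATA CHOOSES THE FEATURES: A SHARP CRITICAL PERIOD FOR EVERY UNLEARNING ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments on language models suggest that data seen early in pretraining is harder to unlearn than data seen late. This could reflect weak unlearning methods, unequal exposure, or a barrier that no method can cross. We prove that such a barrier exists and locate it. We study smooth networks trained by one-pass SGD on $d$-dimensional Gaussian multi-index data. The unlearning algorithm has unlimited computation, holds the forget set, and may read $T/\log^4T$ of the $T$ training examples. We first show, for any architecture with a dense first layer, that unlearning can preserve only the features that training would have learned whatever the forget set had been. We then show that when training crosses a plateau that forks, an exponentially discounted count of the forget examples has a sharp threshold at $\sqrt d$. Below it, deletion needs no retain data and costs no utility. Above it, the forget set chooses the branch, and everything specific to that branch must be given up. For an explicit two-layer network we obtain the exact optimal risk after unlearning as a function of the injection stage, with exposure, forget loss and retain loss matched across stages. At late stages nothing is lost. At early stages no algorithm beats a constant predictor. A vanishing fraction of non-deletable data, placed first, closes the critical period.

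## 1 INTRODUCTION

Machine unlearning is worthwhile only if most of the work invested in a model survives a deletion. When a small forget set is removed from a long training run, one hopes to keep nearly everything the remaining data taught.

Anonymous (2026) give evidence that this hope depends on timing. In their language models, four unlearning methods become less effective the earlier the forget set enters pretraining. They conjecture that early data shapes features which later training reuses. Their results do not yet establish an intrinsic difficulty, for two reasons. Their theory bounds from below the distance to the retrained model, and that distance is only an *upper* bound on their unlearning cost. Their earlier arms also receive more exposure. They leave open the best performance achievable for a given training history. This is our question: *With exposure and fit held equal, how much utility can the best unlearning algorithm keep, as a function of when the data was seen?*

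In a two-layer network the answer is a formula (Theorem 5.1). Suppose that ordinary training acquires skill $h$ at stage $\tau_h\in(0,1)$, and that the corresponding feature explains variance $G_h$. Insert $d^\alpha$ forget examples at stage $\tau$, where $1/2<\alpha<1$. The optimal retain risk after unlearning is

$$R^*(\tau)=\operatorname{Var}(y)-\sum_{h:\ \tau_h<\tau/(2\alpha-1)}G_h. \tag{1}$$

For $\alpha$ near one, the best algorithm keeps the skills acquired before the injection and loses all those acquired after it, although the forget set is a vanishing fraction of the data.

The mechanism is feature selection. While the network is undecided between two features, a slight bias in the data settles which one it learns. The retain data then teaches that feature and leaves the other unlearned. What the model knows about the *retain* task now identifies the forget set. To hide this, an algorithm must learn the other feature from scratch or discard the one it has. Section 3 proves both halves of this explanation for general networks, and Sections 4 and 5 combine them into (1).

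## 2 Related Work

Existing lower bounds for unlearning either restrict the algorithm or do not involve training order. Yu et al. (2025) prove path dependence for local unlearning rules, and Feng et al. (2026) analyze the robustness of early data to later fine-tuning in linear networks. Van Waerebeke et al. (2025) give minimax bounds for first-order methods on strongly convex losses. Radić et al. (2026) and Cheng et al. (2026) construct datasets that share a trained model but have different retraining targets. Closest to our mechanism, Dolgova et al. (2026) show in a three-dimensional example that a small deletion can change which features retraining learns, and that three specific unlearning dynamics then fail or are slow. Our bounds cover every algorithm, allow adaptive access to the retain set, hold on typical data, and do not require the output to imitate retraining. They also change with timing alone.

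Several ingredients are borrowed. Lock-in by small early events is an old idea (Arthur, 1989), and critical periods in networks were studied by Achille et al. (2017). Plateaus and high-dimensional limits of SGD are analyzed by Saad & Solla (1995), Ben Arous et al. (2022) and Abbe et al. (2023). Our proofs use rotation invariance (Ng, 2004), invariant cones (Katok & Hasselblatt, 1995), and contraction followed by noise (Neel et al., 2021). Theorem 3.2 is close in spirit to redundancy defined through common post-processing (Kolchinsky, 2022). Non-deletable data was used to ease forgetting, through linearization, by Golatkar et al. (2021).

## 3 Methods

Section 3.1 fixes the model. Section 3.2 bounds what any algorithm can salvage from trained weights. Section 3.3 determines when a forget set controls which features those weights contain.

### 3.1 Problem Formulation

Fix integers $n,p,r$ and let $d\to\infty$. A *task* is a law $\mathcal P$ for $(s,y)$, where $s\in\mathbb R^{n\times p}$ is standard Gaussian and the label vector $y$ has finite moments of all orders. An input consists of $p$ tokens,

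$$x=Us+(I-UU^\top)\xi\in\mathbb R^{d\times p}.$$

Here $\xi$ is independent standard Gaussian noise, and $U$ is an unknown, uniformly random $d\times n$ matrix with orthonormal columns. The retain risk of a predictor is $R(f)=\mathbb E_{x,y}\|f(x)-y\|^2$.

The network has parameters $\theta=(W,\phi)$, where $W\in\mathbb R^{r\times d}$ is the first layer and $\phi$ collects a fixed number of other parameters. Its loss is

$$\ell(\theta;x,y)=\ell_0(Wx,\phi,y)+\tfrac\beta2\|\theta\|^2,\qquad\beta\ge0.$$

We assume that $\ell_0$ is $C^3$ in its first two arguments, and that it and these derivatives grow at most polynomially. Training starts from i.i.d. $N(0,1/d)$ entries in $W_0$ and a fixed $\phi_0$. It runs SGD on one fresh example per step, with

$$\eta=\frac1{d\log^2d},\qquad T=\lceil Kd\log^3d\rceil$$

for a constant $K$. Thus $\eta T\sim K\log d$.

A *history* is a deterministic set $\mathcal T$ of $k=o(d)$ steps. At these steps $(s,y)$ is drawn from a *source* $\mathcal Q$, which is any law with density at most $2$ relative to $\mathcal P$. These examples form $\mathcal D_f$, so the forget set consists of correctly labeled examples from a subpopulation. All other examples follow $\mathcal P$ and form $\mathcal D_r$. The empty source means that the steps in $\mathcal T$ are skipped, and it yields the retrained model $\theta_r^*$. Write $\omega=(U,\theta_0,\mathcal D_r)$.

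**Definition 3.1 (Unlearning).** *An* algorithm *knows $\mathcal P$, $\mathcal Q$, $\mathcal T$ and the training procedure. It receives $\theta_0$, $\theta_T$ and $\mathcal D_f$, adaptively reads*

$$m=o(d/\log\log d)$$

*examples of $\mathcal D_r$, and outputs any square-integrable predictor $\hat f$. It is* $(\varepsilon,\delta)$-unlearning *if, for all sources $\mathcal Q,\mathcal Q'$ and all events $B$,*

$$\mathbb P_{\mathcal Q}\big((\omega,\hat f)\in B\big)\le e^\varepsilon\,\mathbb P_{\mathcal Q'}\big((\omega,\hat f)\in B\big)+\delta .$$

The budget allows $m=T/\log^4T$. Computation is unrestricted and $\hat f$ need not be a network, so distillation is covered. The usual certified guarantee (Sekhari et al., 2021) implies this one with parameters $(2\varepsilon,(1+e^\varepsilon)\delta)$, by comparing both runs with retraining and averaging over the data. In our lower bounds, $\varepsilon<\infty$ and $\delta<1$ are arbitrary constants.

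Function norms are $L^2$ norms under the Gaussian measure. For a square-integrable function $g$ of $s$ and a subspace $V\subseteq\mathbb R^n$ with projection $P_V$, put

$$g_U(x)=g(U^\top x),\qquad g^V=\mathbb E[g\mid P_Vs],\qquad\mathcal B(V)=\mathbb E\big\|y-\mathbb E[y\mid P_Vs]\big\|^2 .$$

Thus $\mathcal B(V)$ is the best risk attainable from the features in $V$, and $\mathcal B(\{0\})=\operatorname{Var}(y)$ is the total variance.

### 3.2 General Information Perspective

We say that a run *learns* $V$ if the projection onto the row space of $W_T$ differs from $UP_VU^\top$ by $o_P(1)$ in operator norm. The subspace $V$ may depend on $\omega$, provided it ranges over a fixed finite set.

**Theorem 3.2 (Only common features survive).**

*(a) If a run learns $V$, then every algorithm and every fixed $g$ satisfy*

$$\|\hat f-g_U\|\ge\|g-g^V\|-o_P(1).$$

*(b) Suppose that the runs with sources $\mathcal Q^+$ and $\mathcal Q^-$ learn $V^+$ and $V^-$. Under either source, every $(\varepsilon,\delta)$-unlearning algorithm satisfies, with probability at least $1-\delta-o(1)$,*

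$$R(\hat f)\ge\mathcal B(V^+\cap V^-)-o(1).$$

The proof uses only that training commutes with rotations of the input. It therefore holds for any depth, and also with momentum or mini-batches. The weights are given at infinite precision. Note that the bound involves the *intersection*: two distinct lines have nothing in common, however strongly they are correlated.

**Remark 3.3 (Wide first layers).** *Suppose that $W_T=\Omega U^\top+o_P(1)$, where $\Omega$ may have more rows than its rank. Suppose also that the algorithm receives $W_T+\nu_1W'$ in place of $W_T$, where $W'$ is an independent copy of $W_0$ and $\nu_1>0$ is any constant. Then Theorem 3.2 holds with the row space of $\Omega$ as the learned subspace.*

### 3.3 Networks That Cross a Plateau

Let $L$ and $L_{\mathcal Q}$ be the expected losses under $\mathcal P$ and $\mathcal Q$. We use coordinates in which $U$ consists of the first $n$ basis vectors. Plateaus arise when some directions carry no first-order signal.

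**Assumption 3.4 (Hidden directions).** *The rows of $s$ split as $(s_A,s_B)$, with $\mathbb E[s_A\mid s_B,y]=0$.*

For instance, the difference between two interchangeable features is hidden. Write $\theta=(a,b)$, where $a$ consists of the columns of $W$ that multiply $s_A$. The assumption gives $\nabla_aL(0,b)=0$ for every network. The next assumption concerns gradient flow in one fixed dimension.

**Assumption 3.5 (Fork).** *In dimension $d=n+r+1$:*

1. *The gradient flow $\Gamma^0$ of $L$ from $([0_{r\times n},I_r,0],\phi_0)$ converges to a point $\bar\theta=(0,\bar b)$ with $\nabla^2_{bb}L(\bar\theta)\succ0$. The least eigenvalue $-\lambda$ of $\nabla^2_{aa}L(\bar\theta)$ is negative and simple, with unit eigenvector $v$.*
2. *There are flow lines $\Gamma^\pm$ with $e^{-\lambda u}(\Gamma^\pm(u)-\bar\theta)\to\pm v$ as $u\to-\infty$. As $u\to\infty$, they converge to points $\theta^\pm$ with positive definite Hessians and first layers of rank $r$.*

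The first layers of $\theta^\pm$ vanish outside the first $n$ columns (Appendix A.2). Let $V^\pm\subseteq\mathbb R^n$ be their row spaces. Let $2\nu$ be the least eigenvalue of the two Hessians, put $K_0=3/\nu$, and take $K>K_0+1/(2\lambda)$. A history is *admissible* if $\eta\min\mathcal T\to\infty$ and it avoids the last $\lceil K_0d\log^3d\rceil$ steps, which we call the *tail*.

The *discounted exposure* of a history and the *push* of a source are

$$\mathcal E=\sum_{t\in\mathcal T}e^{-\lambda\eta t},\qquad\pi(\mathcal Q)=\mathbb E_{\mathcal Q}J,\quad\text{where }J=-\langle v,\nabla_a\ell(\bar\theta;x,y)\rangle .$$

Since $\mathbb E_{\mathcal P}J=0$, the two halves of any split $\mathcal P=\frac12(\mathcal Q^++\mathcal Q^-)$ have opposite pushes. Some split has nonzero pushes unless $J=0$ almost surely.

**Theorem 3.6 (Critical period).** *Under Assumptions 3.4 and 3.5, retraining leaves $\bar\theta$ at stage $1/(2\lambda K)$ and ends near $\theta^+$ or $\theta^-$, each with probability tending to $1/2$. Fix $\kappa>0$ and an admissible history.*

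*(a) **Late.** Suppose $\mathcal E\le d^{1/2-\kappa}$. Then $\|\theta_T-\theta_r^*\|\le2/d$ with probability $1-o(1)$, uniformly over sources. Adding $N(0,d^{-3/2})$ noise to each parameter is $(0,o(1))$-unlearning, reads no retain data, and changes $L$ by $o_P(1)$.*

*(b) **Early.** Suppose $\mathcal E\ge d^{1/2+\kappa}$, and let $\mathcal Q^\pm$ be fixed sources with $\pm\pi(\mathcal Q^\pm)>0$. Then $\theta_T=\theta^\pm+o_P(1)$ under $\mathcal Q^\pm$. Under either source, every $(\varepsilon,\delta)$-unlearning algorithm has $R(\hat f)\ge\mathcal B(V^+\cap V^-)-o(1)$ with probability at least $1-\delta-o(1)$.*

Appendix A contains the proofs.

**Intuition.** Three scales produce the threshold.

(i) *Initialization.* The random start has a component of order $d^{-1/2}$ along $v$.

(ii) *Exposure.* Each forget example adds about $\eta\approx1/d$ to that component.

(iii) *Timing.* The component grows like $e^{\lambda\eta t}$, so a contribution at step $t$ is worth $e^{-\lambda\eta t}$ times one at step zero.

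The forget set therefore outweighs the initialization when $\mathcal E/d\gg d^{-1/2}$. The same comparison suggests a remedy, which is to let other data decide first.

**Corollary 3.7 (Priming).** *Starting at step $\lceil d\log^{5/2}d\rceil$, draw $d$ consecutive retain examples from a fixed source with nonzero push. Then the conclusion of Theorem 3.6(a) holds for every subsequent admissible history with $k\le d^{1-\kappa}$, whatever its discounted exposure.*

The primer is an $O(\log^{-3}d)$ fraction of the data and ends at stage $o(1)$.

**Remark 3.8 (Final fine-tuning).** *Fitting $\mathcal D_f$ more closely in a final fine-tuning stage preserves every lower bound, because the algorithm could perform that stage itself. It also preserves every upper bound if the stage is invertible given $\mathcal D_f$. Examples are a detachable adapter, and gradient steps of size below the reciprocal of a global smoothness constant.*

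## 4 Setup for a Controlled Comparison

We now give a network for which the assumptions can be verified and the bounds meet. Let $p=1$, let $s=(s_{h1},s_{h2})_{h\le H}$, and write $\operatorname{cas}=\cos+\sin$. Skill $h$ has two equally useful orthogonal features:

$$y_h=\operatorname{cas}\big(\Delta_h(s_{h2}+s_{h1})\big)+\operatorname{cas}\big(\Delta_h(s_{h2}-s_{h1})\big),\qquad\Delta_h\ge2 .$$

The network has one hidden unit per skill, $f_\theta(x)_h=\phi_h\operatorname{cas}\langle w_h,x\rangle$. Both layers are trained on $\frac12\|f_\theta(x)-y\|^2$, starting from $\phi_h=1$. A skill is *acquired* when its unit leaves the plateau.

Fix $\bar\tau\in(0,1)$ and $\alpha\in(1/2,1)$. For $\tau\in(0,\bar\tau)$, the *stage-$\tau$ arm* contains exactly $\lfloor d^\alpha\rfloor$ forget examples, each seen once. They may be consecutive from step $\lceil\tau T\rceil$, or evenly spread over $[\tau T,\bar\tau T]$. The source, total exposure and learning rate are the same in all arms.

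## 5 Results

**Theorem 5.1 (Optimal unlearning at each stage).** *Given any $\tau_1,\dots,\tau_H\in(0,\bar\tau)$, one can choose $K$ and the $\Delta_h$ so that retraining acquires skill $h$ at stage $\tau_h$. There are then constants $G_h\ge0.9$ and a split $\mathcal P=\frac12(\mathcal Q^++\mathcal Q^-)$ for which the following hold. Here $R^*$ is given by (1), $\tau$ is any stage other than the values $(2\alpha-1)\tau_h$, and the source is either of $\mathcal Q^\pm$.*

*(a) **Lower bound.** Every $(\varepsilon,\delta)$-unlearning algorithm has $R(\hat f)\ge R^*(\tau)-o(1)$ with probability at least $1-\delta-o(1)$.*

*(b) **Attainment.** There is a $(0,o(1))$-unlearning algorithm that reads no retain data and has $R(\hat f)=R^*(\tau)+o_P(1)$.*

*(c) **Distance to retraining.** Let $N(\tau)$ count the skills with $(2\alpha-1)\tau_h>\tau$. There is a $\mathrm{Binomial}(N(\tau),1/2)$ variable $X(\omega)$ such that every algorithm, with or without an unlearning guarantee, satisfies*

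$$\|\hat f-f_{\theta_r^*}\|^2\ge0.9\,X-o_P(1).$$

*(d) **Matched fit.** Before unlearning, the retain loss $L(\theta_T)$ and the average loss on $\mathcal D_f$ converge in probability to one constant, which does not depend on $\tau$.*

Parts (a) and (b) identify the optimum. For $\tau<(2\alpha-1)\min_h\tau_h$ it equals $\operatorname{Var}(y)$, the risk of a constant. For $\tau>(2\alpha-1)\max_h\tau_h$, every learned feature is kept. Part (c) establishes, in this model and for all algorithms, the kind of stage-dependent gap to retraining hypothesized by Anonymous (2026). Part (d) shows that neither loss reveals which case holds.

**Key Observation:** *The cost of a deletion is the value of the features that the deleted data selected, even when the retain data did all the teaching.*

## 6 Conclusion

Timing alone can separate a free deletion from one that forfeits the whole model. The governing quantity is exposure discounted at the rate at which the network commits to a feature. The resulting barrier applies to all algorithms within our budget, but a small change to the start of training removes it.

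The results have limits. They are asymptotic and assume Gaussian inputs, and we do not show that this mechanism drives the language-model experiments. Assumption 3.5 excludes continuous parameter symmetries. For general networks we prove only a lower bound in the early regime, and it is uninformative if both branches learn the same subspace. The algorithm holds no intermediate checkpoints, and its budget is a polylogarithmic factor short of a full pass. The positive guarantees hold with high probability over the data, and we do not treat the window $\mathcal E=d^{1/2+o(1)}$.

## A PROOFS

We prove the information bound, then the results on training dynamics, and finally the two-layer formula. "With high probability" means with probability tending to one. We write $U_0$ for the matrix of the first $n$ basis vectors.

### A.1 Proof of Theorem 3.2

We use the following fact (Vershynin, 2010, Corollary 5.35). For $j\le N$, with probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt N$.

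Let $\hat e=\hat f/\|\hat f\|$, with $\hat e=0$ when $\hat f=0$.

**Lemma A.1.** *Fix $V$, a function $g$ with $g^V=0$, and a sequence $\kappa_d\to0$. Let $A_V$ be the event that the projection onto the row space of $W_T$ is within $\kappa_d$ of $UP_VU^\top$. Then every algorithm satisfies $\mathbf 1_{A_V}\langle\hat e,g_U\rangle\to0$ in probability.*

*Proof.* **Separating out the rotation.** Generate a run with $U=U_0$. Let $\mathcal C$ consist of this run and the algorithm's random seed. Draw an independent Haar orthogonal matrix $O$, and replace $U_0$, each $x_t$ and each $W_t$ by $OU_0$, $Ox_t$ and $W_tO^\top$. Since SGD commutes with rotations and $W_0$ is isotropic, this produces the correct joint law. The event $A_V$ depends only on $\mathcal C$.

**The visible subspace.** We may assume that exactly $m$ examples are read. For a set $I$ of $m$ retain indices, form a matrix $X_I$ from the unrotated run. Its columns are the rows of $\sqrt d\,W_0$, the forget tokens, and the tokens indexed by $I$. It has $o(d)$ columns, and its last $d-n$ rows are standard Gaussian.

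Our budget gives $\log\binom Tm\le m\log(eT/m)=o(d)$. Choose $t=o(\sqrt d)$ with $t^2\gg1+\log\binom Tm$. By the singular value bound and a union bound, with high probability the following hold for every $I$:

- The last $d-n$ rows of $X_I$ have least singular value at least $\sqrt d/2$.
- The first $n$ rows of $X_I$ have norm $o(\sqrt d)$.

In the second statement, the forget and initialization columns are handled by Markov's inequality, since their first $n$ rows have expected squared norm $O(k+1)$. Hence the column span $F_I$ of $X_I$ satisfies $\|U_0^\top P_{F_I}\|=o(1)$, uniformly in $I$.

Put $\mathcal S_I=F_I+\operatorname{row}(W_T)$. If two projections satisfy $\|PP'\|\le\kappa<1$, the nonzero eigenvalues of $P+P'$ lie in $[1-\kappa,1+\kappa]$. So $P+P'$ is within $\kappa$ of the projection onto the sum of their ranges. On $A_V$, this gives

$$\max_I\|U_0^\top P_{\mathcal S_I}U_0-P_V\|=o(1). \tag{2}$$

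**Averaging over the invisible directions.** Condition on a $\mathcal C$ for which (2) holds. Let $O_1,O_2$ be independent and Haar among the orthogonal maps that fix $\mathcal S_I$ pointwise. Replacing $O$ by $OO_1$ preserves the law of $O$. By induction over the reads, it also preserves the event that the algorithm reads $I$, and the output on that event.

For a contraction $M$, define

$$\Sigma(M)=\mathbb E\big\langle g(s),\,g\big(M^\top s+(I_n-M^\top M)^{1/2}s'\big)\big\rangle,$$

where $s'$ is an independent copy of $s$. Then $\langle g_U,g_{U'}\rangle=\Sigma(U^\top U')$. The function $\Sigma$ is bounded, and it is continuous because $g$ can be approximated in $L^2$ by bounded continuous functions. Also $\Sigma(P_V)=\|g^V\|^2=0$.

Write $g_i=g_{OO_iU_0}$. For a fixed $\hat e$ of norm at most one, Cauchy–Schwarz gives

$$\mathbb E_{O_1}\langle\hat e,g_1\rangle^2\le\big\|\mathbb E_{O_1}\,g_1\otimes g_1\big\|=\big(\mathbb E\langle g_1,g_2\rangle^2\big)^{1/2}=\big(\mathbb E\,\Sigma(U_0^\top O_1U_0)^2\big)^{1/2}.$$

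Each entry of $U_0^\top O_1U_0-U_0^\top P_{\mathcal S_I}U_0$ has second moment at most $1/(d-\dim\mathcal S_I)$. By (2), the right side is therefore $o(1)$, uniformly in $I$. Multiplying by the probability of reading $I$ and summing over $I$ gives $\mathbb E[\langle\hat e,g_U\rangle^2\mid\mathcal C]=o(1)$. □

For Remark 3.3, append to $X_I$ the rows of $\sqrt d\,\big(W'+(W_T-\Omega U_0^\top)/\nu_1\big)$. They differ from fresh Gaussian vectors by $o_P(\sqrt d)$, so both bounds on $X_I$ persist. The released rows lie in $\mathcal S_I=F_I+U_0V$, and the proof applies with this subspace.

*Proof of Theorem 3.2.* (a) Put $g^\perp=g-g^V$. The claim is immediate if $\|\hat f\|>2\|g\|$. Otherwise, Lemma A.1 applied to each of the finitely many values of $V$ gives

$$\|\hat f-g_U\|\,\|g^\perp\|\ge\langle g_U-\hat f,g_U^\perp\rangle=\|g^\perp\|^2-o_P(1).$$

(b) Let $\mathcal H(V)$ be the closed subspace of functions of $P_Vs$. These are the functions that are almost everywhere invariant under translating any token by any vector in $V^\perp$. Since $(V^+)^\perp+(V^-)^\perp=(V^+\cap V^-)^\perp$, we have

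$$\mathcal H(V^+)\cap\mathcal H(V^-)=\mathcal H(V^+\cap V^-).$$

Let $g=\mathbb E[y\mid s]$ and $g^0=g^{V^+\cap V^-}$. Taking orthogonal complements shows that $g-g^0$ lies in the closure of $\mathcal H(V^+)^\perp+\mathcal H(V^-)^\perp$. Given $\kappa>0$, we can therefore choose $g^\pm\perp\mathcal H(V^\pm)$ with

$$\|g-g^0-g^+-g^-\|\le\kappa .$$

Make one such choice for each possible pair $(V^+,V^-)$.

The events $B^\pm=\{|\langle\hat e,g_U^\pm\rangle|>\kappa\}$ depend only on $(\omega,\hat f)$. Lemma A.1 gives $\mathbb P_{\mathcal Q^\pm}(B^\pm)\to0$. The unlearning guarantee then gives $\mathbb P_{\mathcal Q^\pm}(B^\mp)\le\delta+o(1)$. Outside $B^+\cup B^-$ we have $\langle\hat e,g_U\rangle\le\|g^0\|+3\kappa$, and so

$$R(\hat f)=\mathbb E\|y\|^2-2\|\hat f\|\langle\hat e,g_U\rangle+\|\hat f\|^2\ge\mathbb E\|y\|^2-(\|g^0\|+3\kappa)^2 .$$

Since $\mathcal B(V^+\cap V^-)=\mathbb E\|y\|^2-\|g^0\|^2$, letting $\kappa\to0$ slowly completes the proof. □

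### A.2 Proofs for Section 3.3

We take $U=U_0$ throughout.

**Independence of the dimension.** A zero column of $W$ beyond the first $n$ has zero population gradient. So the flow lines of Assumption 3.5, padded with zeros, are flow lines in every larger dimension.

Rotations of the last $d-n$ coordinates preserve $L$. If $\bar\theta$ or $\theta^\pm$ had a nonzero column there, these rotations would move it along a curve of critical points in the $b$ directions, contradicting positive definiteness. At each of these three points, the Hessian therefore consists of a fixed block and $d-n$ copies of one $r\times r$ block. Its set of eigenvalues does not depend on $d$.

Fix a ball about the origin that contains the unit neighborhoods of the three flow lines. Gaussian moments satisfy $\mathbb E\|Mx\|^j\le C_j\|M\|_F^j$ for every matrix $M$. Together with Hölder's inequality and the density bound, this gives the following on the ball, uniformly over $d$ and $\mathcal Q$:

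$$\begin{gathered}\|\nabla^jL_{\mathcal Q}\|_{\rm op}\le C\quad(j=1,2,3),\qquad\mathbb E_{\mathcal Q}\|\nabla\ell\|^2\le Cd,\qquad\mathbb E_{\mathcal Q}\|\nabla_a\ell\|^2\le C,\\ \mathbb E_{\mathcal Q}\|\nabla\ell(\theta)-\nabla\ell(\theta')\|^2\le Cd\,\|\theta-\theta'\|^2 .\end{gathered} \tag{3}$$

**Removing the noise.** Let $N_t$ be the sum of the first $t$ SGD increments minus their conditional means, stopped when the run leaves the ball. Doob's inequality and (3) give

$$\mathbb E\max_t\|N_t\|^2\le C\eta^2Td=O(1/\log d).$$

The bound for the $a$-part is smaller by a factor $d$. Put $\iota=(\log d)^{-1/4}$. With high probability, $\|N_t\|\le\iota$ and $\|N_t^a\|\le\iota d^{-1/2}$ for all $t$. We work on this event.

Let $\mathbf 1_t$ indicate a forget or primer step. At such a step put $\mu_t=\nabla L(\theta_t)-\nabla L_{\mathcal Q}(\theta_t)$, where $\mathcal Q$ is the source of that step. Then $\tilde\theta_t=\theta_t-N_t$ satisfies

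$$\tilde\theta_{t+1}=\tilde\theta_t-\eta\nabla L(\theta_t)+\eta\mathbf 1_t\mu_t,\qquad\eta\sum_t\mathbf 1_t\le2\eta d\to0 . \tag{4}$$

By Grönwall's inequality, for fixed $S$ the run *tracks* gradient flow over any $S/\eta$ steps: it stays within $o(1)$ of a flow line that starts within $o(1)$ of it. The estimates below keep the run inside the ball, so the stopping never occurs.

Since $\nabla_aL(0,b)=0$, we have $-\nabla_aL(\theta)=\Lambda(\theta)a$, where $\Lambda(a,b)=-\int_0^1\nabla_{aa}^2L(ua,b)\,du$ is symmetric and Lipschitz. Hence

$$\tilde a_{t+1}=\big(I+\eta\Lambda(\theta_t)\big)\tilde a_t+\eta\mathbf 1_t\mu_t^a+O(\eta\iota d^{-1/2}). \tag{5}$$

**Lemma A.2.** *There is a uniformly distributed sign $\sigma_0$, determined by $a_0$, with the following property. Let $\sigma$ be $\sigma_0$ in the late case, the sign of the source's push in the early case, and the sign of the primer's push in the primed case. Then the maximum of $\|\theta_t-\theta^\sigma\|$ over the tail is $o_P(1)$. In the late and primed cases this holds uniformly over forget sources.*

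*Proof.* We may assume that $\kappa$ is small. Let $\lambda_2\in[0,\lambda)$ bound from above the eigenvalues of $-\nabla^2L(\bar\theta)$ on $v^\perp$, and put $\bar\lambda=(\lambda+\lambda_2)/2$. Write $a_\perp=a-\langle v,a\rangle v$, and define

$$\Psi_\sigma(a)=\sigma\langle v,a\rangle-c\|a_\perp\|.$$

This function is superadditive and positively homogeneous. We choose constants in the following order.

1. In the late case take $c=1$. Otherwise take $c\in(0,1]$ so small that $\Psi_\sigma(-\nabla_aL_{\mathcal Q}(\bar\theta))>0$ for the source that defines $\sigma$.
2. Take $0<\gamma<\min\{\kappa/(8K),\lambda-\bar\lambda\}$.
3. Take $\varrho$ sufficiently small, and let $\mathcal N$ be the ball of radius $5\varrho$ about $\bar\theta$. Constants multiplying $\varrho$ below depend only on the network and the task.

In the early and primed cases, steps from the source that defines $\sigma$ then satisfy $\Psi_\sigma(\mu_t^a)\ge c_1>0$ while $\theta_t\in\mathcal N$.

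For $\theta\in\mathcal N$, either sign and every $a$, we have

$$\Psi_\sigma\big(a+\eta\Lambda(\theta)a\big)\ge(1+\eta\lambda)\Psi_\sigma(a)-\eta\gamma|\Psi_\sigma(a)|. \tag{6}$$

Indeed, at $\theta=\bar\theta$ the left side is at least $(1+\eta\lambda)\Psi_\sigma(a)+\eta c(\lambda-\lambda_2)\|a_\perp\|$. Moving $\theta$ within $\mathcal N$ costs at most $C\eta\varrho\|a\|\le C\eta\varrho(|\Psi_\sigma(a)|+2\|a_\perp\|)$.

**Reaching the plateau.** Let $\Phi$ be the fundamental matrix of $\dot a=\Lambda(\Gamma^0(u))a$, and consider times after $\Gamma^0$ has entered $\mathcal N$ for good. By the infinitesimal form of (6), a solution with $\Psi_\sigma>0$ keeps this property, and $\Psi_\sigma$ grows at rate at least $\lambda-\gamma>\bar\lambda$. A solution that never has $\Psi_+>0$ or $\Psi_->0$ satisfies $\|a\|\le2\|a_\perp\|$. It therefore grows at rate at most $\lambda_2+C\varrho\le\bar\lambda$.

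The solutions that are $O(e^{\bar\lambda u})$ form a proper subspace. For the standard Gaussian matrix $Z=\sqrt d\,a_0$, the sign

$$\sigma_0=\lim_{u\to\infty}\operatorname{sign}\langle v,\Phi(u)Z\rangle$$

thus exists almost surely, and $\Psi_{\sigma_0}(\Phi(u)Z)\to\infty$. This sign is odd in $Z$, hence uniform.

Choose constants $S_0,C_0$ so that $\|\Gamma^0(S_0)-\bar\theta\|\le\varrho/4$, and so that $\Psi_{\sigma_0}(\Phi(S_0)Z)\ge3$ and $\|Z\|\le C_0$ outside an event of arbitrarily small probability. It suffices to work outside that event.

The last $d-n$ columns of $W_0$ have row Gram matrix $I_r+o_P(1)$. So $\theta_0$ is within $o_P(1)$ of a copy of $\Gamma^0(0)$ rotated in those coordinates. This rotation changes neither $\bar\theta$ nor $\Lambda$. No forget or primer step precedes $t_0=\lceil S_0/\eta\rceil$. Tracking and (5) give $\sqrt d\,\tilde a_{t_0}=\Phi(S_0)Z+o(1)$, and hence

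$$\|\theta_{t_0}-\bar\theta\|\le\varrho/4+o(1),\qquad\|\tilde a_{t_0}\|\le Cd^{-1/2},\qquad\Psi_{\sigma_0}(\tilde a_{t_0})\ge2d^{-1/2}.$$

**On the plateau.** Let $t_1$ be the first $t\ge t_0$ with $\|\tilde a_t\|\ge\varrho$, or $T$ if there is none. Since $\nabla^2_{ab}L(0,b)=0$, we have $\nabla_bL(a,b)=\nabla_bL(0,b)+O(\|a\|^2)$. Strong convexity of $L(0,\cdot)$ near $\bar b$ gives, for some $\nu_0>0$,

$$\|\tilde b_{t+1}-\bar b\|\le(1-\eta\nu_0)\|\tilde b_t-\bar b\|+C\eta\big(\|\tilde a_t\|^2+\iota+\mathbf 1_t\big).$$

By induction, for $t_0\le t\le t_1$,

$$\|b_t-\bar b\|\le\tfrac\varrho4e^{-\nu_0\eta(t-t_0)}+C\max_{t_0\le j\le t}\|\tilde a_j\|^2+o(1)\le\varrho/2 . \tag{7}$$

In particular, the run stays within $2\varrho$ of $\bar\theta$. From (5) we obtain

$$\|\tilde a_t\|\le Cd^{-1/2}e^{(\lambda+\gamma)\eta t}+C\eta\sum_{j<t}\mathbf 1_j\,e^{(\lambda+\gamma)\eta(t-j)} . \tag{8}$$

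Put $\psi_t=\Psi_\sigma(\tilde a_t)$ and $\Pi_t=\prod_{j=t_0}^{t-1}(1+\eta\lambda-\eta\gamma\operatorname{sign}\psi_j)$. By the choice of $\gamma$, the ratio $\Pi_t/e^{\lambda\eta t}$ lies in $[d^{-\kappa/4},d^{\kappa/4}]$ for large $d$. Combining (5), (6) and superadditivity gives

$$\frac{\psi_t}{\Pi_t}\ge\psi_{t_0}-o(d^{-1/2})+\eta\sum_{j<t}\mathbf 1_j\frac{\Psi_\sigma(\mu_j^a)}{\Pi_{j+1}} . \tag{9}$$

We claim that there is a time $t_*\in[t_0,t_1]$ such that

$$\tilde a_t=o(1)\ \text{ on }[t_0,t_*],\qquad\psi_t\ge d^{-1/2}\Pi_t\ \text{ on }[t_*,t_1]. \tag{10}$$

- *Late case.* Take $t_*=t_0$. The last term of (9) has absolute value at most $C\eta d^{\kappa/4}\mathcal E=o(d^{-1/2})$.
- *Early case.* Let $t_*$ be the first time at which $\sum_{j<t_*}\mathbf 1_je^{-\lambda\eta j}\ge d^{1/2+\kappa/2}$. The rest of $\mathcal E$ is at least $d^{1/2+\kappa}/2$ and at most $de^{-\lambda\eta t_*}$. Hence $e^{\lambda\eta t_*}\le2d^{1/2-\kappa}$, and (8) gives $\|\tilde a_t\|\le Cd^{-\kappa/4}$ up to $t_*$. Afterwards, the last term of (9) is at least $\frac12c_1\eta d^{1/2+\kappa/4}\gg d^{-1/2}$.
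- *Primed case.* Let $t_*$ be the end of the primer, so that $\eta t_*=O(\sqrt{\log d})$. Up to $t_*$, (8) gives $\|\tilde a_t\|\le d^{-1/2+o(1)}+C\eta d$. Afterwards, the primer contributes at least $d^{-o(1)}$ to (9), while the forget set subtracts at most $C\eta k\le Cd^{-\kappa}$.

This proves (10). Since $\psi_{t_1}\le2\varrho$, it follows that

$$\lambda\eta t_1\le(1/2+\kappa/4)\log d+O(1). \tag{11}$$

As $K>K_0+1/(2\lambda)$, the exit precedes the tail by $\Omega(\eta^{-1}\log d)$ steps. Also $\eta(t_1-t_0)\to\infty$, by (8) and $\eta d\to0$.

**Leaving along the correct branch.** On $[t_*,t_1]$, positivity of $\psi_t$ shows that $z_t=\sigma\langle v,\tilde a_t\rangle$ is at least $\frac c2\|\tilde a_t\|$. Then (5) gives

$$z_{t+1}\ge\big(1+\eta(\lambda-\gamma)\big)z_t-C\eta(\iota+\mathbf 1_t).$$

Iterating backwards from $t_1$ and using (10), we obtain $\|\tilde a_t\|\le Ce^{-(\lambda-\gamma)\eta(t_1-t)}+o(1)$ on all of $[t_0,t_1]$. Fix $S$ and put $t'=t_1-\lceil S/\eta\rceil$. By (7),

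$$\|\theta_{t'}-\bar\theta\|\le Ce^{-(\lambda-\gamma)S}+o(1),$$

with $C$ independent of $S$.

Let $\Gamma$ be the gradient flow from $\theta_{t'}$. By tracking, $\Gamma$ stays in $\mathcal N$ on $[0,S]$ and $\Gamma(S)=\theta_{t_1}+o(1)$. In particular, $\sigma\langle v,\Gamma(S)-\bar\theta\rangle\in[c\varrho/3,2\varrho]$.

Let $u_1$ be the first time at which $\Gamma^\sigma$ has the same $v$-coordinate as $\Gamma(S)$. By the asymptotics in Assumption 3.5, $u_1$ lies in a compact interval independent of $d$ and $S$, and $\Gamma^\sigma$ stays in $\mathcal N$ until $u_1$. The difference $\zeta(u)=\Gamma(u)-\Gamma^\sigma(u_1-S+u)$ solves a linear equation whose matrix is within $C\varrho$ of $-\nabla^2L(\bar\theta)$. Therefore $D=\|\zeta_\perp\|^2-\langle v,\zeta\rangle^2$ satisfies

$$\dot D\le2\lambda_2\|\zeta_\perp\|^2-2\lambda\langle v,\zeta\rangle^2+C\varrho\|\zeta\|^2\le2\bar\lambda D .$$

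Since $\langle v,\zeta(S)\rangle=0$, we have $\|\zeta(S)\|^2=D(S)$. It follows that

$$\|\zeta(S)\|\le e^{\bar\lambda S}\|\zeta(0)\|\le Ce^{-(\lambda-\gamma-\bar\lambda)S}+o(1).$$

As $S$ is arbitrary, $\theta_{t_1}$ is within $o(1)$ of a fixed compact arc of $\Gamma^\sigma$.

**Convergence.** Choose $\varrho'\in(0,1)$ so that $\nabla^2L\succeq\nu I$ within distance $\varrho'$ of $\theta^\pm$. By tracking, the run is within $\varrho'/2$ of $\theta^\sigma$ at some time $t_2=t_1+O(1/\eta)$. From then on, (4) and strong convexity give

$$\|\theta_t-\theta^\sigma\|\le e^{-\nu\eta(t-t_2)}\|\theta_{t_2}-\theta^\sigma\|+o(1), \tag{12}$$

which is $o(1)$ throughout the tail. In the late and primed cases the forget source entered only through (3), so the estimates are uniform. □

Let $\Theta^\pm$ be the result of running SGD over the tail alone, starting from $\theta^\pm$. Both are functions of $\omega$.

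**Lemma A.3.** *In each case of Lemma A.2, with the same uniformity, $\|\theta_T-\Theta^\sigma\|\le1/d$ with high probability.*

*Proof.* With high probability, both runs remain within $\varrho'$ of $\theta^\sigma$ during the tail. For the original run this is Lemma A.2. For the restarted run it follows from its own noise bound and the argument for (12). While both remain there, strong convexity and (3) show that their difference $\zeta_t$ satisfies

$$\mathbb E\big[\|\zeta_{t+1}\|^2\mid\text{past}\big]\le(1-2\eta\nu+C\eta^2d)\|\zeta_t\|^2\le(1-\eta\nu)\|\zeta_t\|^2 .$$

Hence $\mathbb E\big[\|\zeta_T\|^2\mathbf 1_{\text{both remain}}\big]\le Cd^{-\nu K_0}=Cd^{-3}$. Markov's inequality finishes the proof. □

*Proof of Theorem 3.6 and Corollary 3.7.* Retraining is a run with an empty history, $T-k$ steps and the same tail. Since $\eta k\to0$, the lemmas apply to it.

Without a primer, retraining falls in the late case for every small $\kappa$, so it ends near $\theta^{\sigma_0}$. By (7) and (8), it is within $o_P(1)$ of $\bar\theta$ at every fixed stage in $(0,1/(2\lambda K))$. By (11) and (12), it is within $o_P(1)$ of $\theta^{\sigma_0}$ at every fixed stage above $1/(2\lambda K)$.

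In the late and primed cases, the run and its retrained version share the sign $\sigma$. Lemma A.3 gives $\|\theta_T-\theta_r^*\|\le2/d$ with high probability. Gaussian laws with these two means and coordinate standard deviation $d^{-3/4}$ are at total variation distance at most $2d^{-1/4}$. Comparing any two sources with retraining proves $(0,o(1))$-unlearning. The noise has norm $O_P(d^{-1/4})$, so by (3) it changes $L$ by $o_P(1)$.

In the early case, Lemma A.2 and the rank condition show that the runs with sources $\mathcal Q^\pm$ learn $V^\pm$. Theorem 3.2(b) then applies. □

### A.3 Proof of Theorem 5.1

*Proof.* **Verifying the assumptions.** Each unit $(w_h,\phi_h)$ runs SGD on its own loss $\ell_h$, so we can apply Appendix A.2 to it with $r=1$. We drop the index $h$. The label $y=2\cos(\Delta s_1)\operatorname{cas}(\Delta s_2)$ is even in $s_1$, and the other labels do not involve $s_1$. So Assumption 3.4 holds with $s_A=s_1$.

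Write $w=(a,w')$, and let $\bar w$ be $\Delta$ times the basis vector of $s_2$. The identity $\operatorname{cas}A\,\operatorname{cas}B=\cos(A-B)+\sin(A+B)$ gives

$$\mathbb E\big[\operatorname{cas}\langle w,x\rangle\operatorname{cas}\langle u,x\rangle\big]=e^{-\|w-u\|^2/2}.$$

Up to a constant, the loss is therefore $L=\phi^2/2-\phi F(w)$, where

$$F(w)=\big(e^{-(a-\Delta)^2/2}+e^{-(a+\Delta)^2/2}\big)\,e^{-\|w'-\bar w\|^2/2}.$$

Its gradient flow is

$$\dot\phi=F-\phi,\qquad\dot a=\phi F\,\big(\Delta\tanh(\Delta a)-a\big),\qquad\dot w'=-\phi F\,(w'-\bar w).$$

From any start with $\phi>0$, the value $F$ is non-decreasing and $\phi$ stays at least $\min\{\phi(0),F(w(0))\}$. Hence $w'\to\bar w$. Moreover, $a$ either stays at zero or converges to $\pm a^*$ according to its sign, where $a^*$ is the unique positive root of $\Delta\tanh(\Delta a)=a$. Finally $\phi-F\to0$. Since $\tanh3>3/4$, we have $3\Delta/4<a^*<\Delta$.

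At these three limits the Hessian is diagonal. Its entries are $1$ for $\phi$, $F^2$ for $w'$, and $F^2\big(1-\Delta^2\operatorname{sech}^2(\Delta a)\big)$ for $a$. At $a=0$ this gives

$$\lambda=4(\Delta^2-1)e^{-\Delta^2}.$$

The two branches of the one-dimensional unstable manifold, suitably shifted in time, are the lines $\Gamma^\pm$. At $w^\pm=(\pm a^*,\bar w)$ we have $F\ge1$, because these points maximize $F$. We also have

$$\Delta^2\operatorname{sech}^2(\Delta a^*)\le4\Delta^2e^{-3\Delta^2/2}<1/2 .$$

So Assumption 3.5 holds with $\nu\ge1/4$ and $K_0\le12$. The lines $V_h^\pm=\operatorname{span}(w_h^\pm)$ are distinct.

**Choosing the constants.** Take $K>12/(1-\bar\tau)$ so large that $1/(2K\tau_h)\le12e^{-4}$ for every $h$. Choose $\Delta_h\ge2$ with $\lambda_h=1/(2K\tau_h)$. Then skill $h$ is acquired at stage $\tau_h$, and all arms are admissible.

In either schedule, $\Omega(k/\log d)$ forget examples fall within $1/\eta$ steps after $\tau T$, and none comes earlier. Hence

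$$\mathcal E_h=d^{\,\alpha-\tau/(2\tau_h)+o(1)}.$$

Skill $h$ is thus in the late case when $\tau>(2\alpha-1)\tau_h$, and in the early case when $\tau<(2\alpha-1)\tau_h$.

Put $G_h=\operatorname{Var}\big(\mathbb E[y_h\mid\langle w_h^\pm,x\rangle]\big)$, which by symmetry is the same for both signs. The variable $\operatorname{cas}\langle w_h^+,x\rangle$ has variance at most one, and its covariance with $y_h$ is at least $1-2e^{-\Delta_h^2}$. So $G_h\ge(1-2e^{-4})^2>0.9$.

**Choosing the sources.** With $\bar\phi_h=2e^{-\Delta_h^2/2}$, the push function of unit $h$ is

$$J_h=\bar\phi_h\,s_{h1}\big(2\cos(\Delta_hs_{h1})-\bar\phi_h\big)\cos(2\Delta_hs_{h2}).$$

It is continuous and unbounded, so it lies outside the span of the bounded functions $1$, $\ell_h(\theta_h^+)$ and $\ell_h(\theta_h^-)$. By Hahn–Banach in $L^1$, there is a function $\chi_h(s_{h1},s_{h2})$ with $|\chi_h|\le1$ that is orthogonal to these three functions and has $\mathbb E\chi_hJ_h>0$.

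Give $\mathcal Q^\pm$ the densities $1\pm H^{-1}\sum_h\chi_h$. Different skills depend on independent coordinates under $\mathcal P$. Hence $\mathcal Q^\pm$ pushes every unit with sign $\pm$, and it leaves the expected loss of each unit unchanged at both of its minima.

**Part (a).** By Lemma A.2, the run with source $\mathcal Q^\pm$ learns

$$V^\pm=\bigoplus_{h\text{ early}}V_h^\pm\ \oplus\bigoplus_{h\text{ late}}V_h^{\sigma_{0,h}},$$

where the signs $\sigma_{0,h}$ are functions of $\omega$. The intersection $V^+\cap V^-$ is the second sum. Independence of the skills gives $\mathcal B(V^+\cap V^-)=R^*(\tau)$, and Theorem 3.2(b) applies.

**Part (b).** For an early skill, output the constant $\mathbb Ey_h$. For a late skill, let $\hat w_h$ be the noisy weight from Theorem 3.6(a), and output $g_h(\langle\hat w_h,x\rangle/\|\hat w_h\|)$, where

$$g_h(t)=\mathbb E\big[y_h\,\big|\,\langle w_h^\pm,x\rangle=t\|w_h^\pm\|\big].$$

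This function depends on neither $U$ nor the sign. The output is a function of the noisy late units alone, so the algorithm is $(0,o(1))$-unlearning. Since $\hat w_h=w_h^{\sigma_{0,h}}+o_P(1)$, the continuity used in Lemma A.1 shows that this component converges in $L^2$ to the corresponding conditional mean. The risk therefore tends to $R^*(\tau)$.

**Part (c).** The signs $\sigma_{0,h}$ depend on different rows of $W_0$, so they are independent and uniform. Let $X$ count the early skills for which $\sigma_{0,h}$ differs from the sign of the source.

For such a skill, the retrained output converges to $\phi^*\operatorname{cas}\langle w^\mp,x\rangle$ with $\phi^*\ge1$, while the run learns $V_h^\pm$. The distance from $w^\mp$ to $V_h^\pm$ is

$$q=\frac{2a^*\Delta}{\sqrt{(a^*)^2+\Delta^2}}\ge\sqrt2\,a^*,\qquad\text{so }q^2\ge4.5 .$$

The squared distance from this output to its conditional mean given the learned features is $(\phi^*)^2(1-e^{-q^2})>0.9$. Now apply Theorem 3.2(a) to each of the $2^H$ possible limits of $f_{\theta_r^*}$.

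**Part (d).** By symmetry, all $2^H$ limiting networks have the same retain loss $L^*$. By the choice of the $\chi_h$, they also have loss $L^*$ under $\mathcal Q^\pm$. In particular, $L(\theta_T)\to L^*$.

By Lemma A.3, with high probability $\theta_T$ is within $H/d$ of a point $\Theta$ determined by $\omega$ and the source. With high probability all forget inputs have norm at most $2\sqrt d$. Replacing $\theta_T$ by $\Theta$ therefore changes each forget loss by $O(d^{-1/2})$. Given $\omega$, the forget examples are i.i.d., and their losses at $\Theta$ are bounded. Their average is $L_{\mathcal Q^\pm}(\Theta)+o_P(1)=L^*+o_P(1)$. □
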